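\documentclass[twoside,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newenvironment{example}{\par\medskip\noindent\textbf{Example} }{\par\medskip}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark} }{\par\medskip}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\newcommand{\cco}{\overline{\co}\,}

\title{\bf Inverse Nash theorems for concave games,\\ with and without a spare dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
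We study which sets are the set of Nash equilibria of a game with $p\geq2$ players, compact convex strategy sets in locally convex spaces, and continuous payoffs that are quasi-concave in each player's own strategy. Suppose the set leaves one dimension of each strategy set unused. We prove that it is then an equilibrium set if, and only if, it is a non-empty closed $G_\delta$ set and equals the intersection of its playerwise closed convex hulls. The payoffs can be chosen concave. We also treat the problem without spare dimensions, for metrizable strategy sets with more than one point. The same condition characterizes the finite equilibrium sets, except when $p=2$ and some strategy set is a segment. For two segments we characterize all equilibrium sets, whereas a theorem by Zhou covers the finite ones. For all strategy sets other than two segments, the family of equilibrium sets is complete analytic, so no Borel criterion exists.
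\end{abstract}

\noindent\textbf{Keywords:} Inverse Nash problem; Inverse maximum theorems; Concave games; Debreu-Fan-Glicksberg theorem; Analytic sets.

\noindent\textbf{MSC (2020):} 91A10; 91A44; 54C60; 54H05

\section{Introduction}

In 1952, Debreu \cite{De52}, Fan \cite{Fa52} and Glicksberg \cite{Gl52} obtained the standard existence theorem for Nash equilibria: an equilibrium exists when the strategy sets are compact and convex, and each payoff is continuous and quasi-concave in its owner's strategy. For two related existence theorems, the possible solution sets are known. In 1967, Robbins \cite{Ro67} showed that every non-empty closed subset of a Euclidean ball is a fixed point set. In 1977, Mas-Colell \cite{MC77} showed that every non-empty compact set of strictly positive normalized prices is the equilibrium price set of an exchange economy. For a single maximizing agent, the corresponding results are the inverse maximum theorems, begun by Komiya \cite{Ko97} in 1997 and extended by Park and Komiya \cite{PK01}, Aoyama \cite{Ao03} and Yamauchi \cite{Ya08}. In 2022, Cotrina and Fierro \cite{CF22} passed from one agent to several and formulated the \emph{inverse Nash problem}: given a set of strategy profiles, find payoffs having exactly those equilibria. Their Proposition 13 concerns closed $G_\delta$ sets and asks only that the payoffs be continuous.

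The problem changes when the payoffs must also satisfy the convexity hypothesis of the existence theorem. For instance, a circle is never the equilibrium set of such a game on a square. The closest earlier result that we know is due to Zhou \cite{Zh05}, who in 2005 characterized the \emph{finite} equilibrium sets of two-player games on $[0,1]^2$ by a no-improper-crossing condition. For mixed extensions of finite games, Datta \cite{Da03}, Levy \cite{Le16}, and Vigeral and Viossat \cite{VV16} realized algebraic or semialgebraic sets up to an isomorphism or a projection. In the present work the players are given, and the set itself has to be realized.

There is an evident necessary condition. Let $\co_i(S)$ be obtained from a set $S$ of profiles by taking closed convex hulls in the $i$-th variable, with the other variables fixed. Best responses form closed convex sets, so every equilibrium set satisfies
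\begin{equation}\label{H}
S=\co_1(S)\cap\dots\cap\co_p(S).\tag{H}
\end{equation}
Our main result, Theorem \ref{main}, is a converse. Assume that $p\geq2$ and that each player has a \emph{spare dimension}, that is, a strategy outside the affine hull of the closed convex set generated by his or her strategies in $S$. Then every non-empty closed $G_\delta$ set satisfying \eqref{H} is the equilibrium set of a concave game. One extra real variable per player always provides the spare dimensions. In infinite-dimensional Fr\'echet spaces, if the strategy sets may be chosen freely, the equilibrium sets are exactly the non-empty compact sets satisfying \eqref{H}.

We then remove the spare dimensions, for metrizable strategy sets with more than one point. Condition \eqref{H} still characterizes the equilibrium sets among non-empty finite sets, except precisely when there are two players and one of them chooses from a segment (Theorem \ref{finite}). On the square, \eqref{H} and a condition on the gaps of the two projections characterize the equilibrium sets among all non-empty closed sets (Theorem \ref{square}). The square is the only case in which a Borel criterion exists: in all the others, the family of equilibrium sets is complete analytic (Theorem \ref{dichotomy}). On the product of a five-dimensional cube and a square, the problem is also undecidable for rational polyhedra (Proposition \ref{undecidable}).

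Section \ref{prelim} fixes the notation and reduces the problem to one about correspondences. The main theorem and its consequences are in Section \ref{results}. Section \ref{nospare} treats finite sets and the square, Section \ref{complexity} contains the impossibility results, and Section \ref{conclusions} concludes.

\section{Preliminaries}\label{prelim}

Throughout, $p\geq2$, and $C_i$ is a non-empty compact convex subset of a real Hausdorff locally convex space $E_i$, for each $i\in\{1,\dots,p\}$. We write $C=\prod_iC_i$, $C_{-i}=\prod_{j\neq i}C_j$, $x=(x_i,x_{-i})$ and $t^+=\max\{t,0\}$. A \emph{quasi-concave game} on $C$ consists of continuous functions $\theta_1,\dots,\theta_p:C\to\rr$ such that each $\theta_i(\cdot,x_{-i})$ is quasi-concave. It is a \emph{concave game} if each $\theta_i(\cdot,x_{-i})$ is concave. Its set of Nash equilibria is
\[
NG(\theta_i,C_i)=\Big\{x\in C:~\theta_i(x)=\max_{z_i\in C_i}\theta_i(z_i,x_{-i})\mbox{ for all }i\Big\}.
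\]
We call $S\subseteq C$ an \emph{equilibrium set} of $C$ if $S=NG(\theta_i,C_i)$ for some quasi-concave game.

A correspondence $M:X\tos Y$ is \emph{closed} if its graph $\gra(M)$ is closed. It is a \emph{Kakutani correspondence} if, in addition, its values are non-empty and convex. The graph of a correspondence from $C_{-i}$ to $C_i$ is always regarded as a subset of $C$. We use the following classical facts, which come from Berge's maximum theorem and from \cite{De52,Fa52,Gl52}.

\begin{theorem}\label{DFG}
In a quasi-concave game, each function $x_{-i}\mapsto\max_{z_i}\theta_i(z_i,x_{-i})$ is continuous, each argmax correspondence $M_i:C_{-i}\tos C_i$ is a Kakutani correspondence, and $NG(\theta_i,C_i)=\bigcap_i\gra(M_i)$ is non-empty.
\end{theorem}

For $S\subseteq C$, we denote by $S_i$ and $S_{-i}$ its projections on $C_i$ and $C_{-i}$, and we set
\[
S(x_{-i})=\{x_i:(x_i,x_{-i})\in S\},\qquad
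\co_i(S)=\{x:~x_i\in\cco S(x_{-i})\},\qquad
N(S)=\bigcap_{i=1}^p\co_i(S).
\]
Thus $S\subseteq N(S)$, and \eqref{H} reads $S=N(S)$. If the correspondences $M_i:C_{-i}\tos C_i$ have closed convex values and $S=\bigcap_i\gra(M_i)$, then
\begin{equation}\label{nec}
\co_i(S)\subseteq\gra(M_i)\mbox{ for all }i,\quad\mbox{and hence}\quad S=N(S).
\end{equation}

A sequence of continuous linear functionals, multiplied by sufficiently small positive constants, defines a continuous affine map from $C_i$ to $\ell^2$. When $C_i$ is metrizable, the sequence can be chosen to separate its points. We therefore regard metrizable strategy sets as subsets of Hilbert spaces. Products carry the maximum norm.

\begin{lemma}\label{basic}
Let $X$ be a compact metric space, $Y$ be a compact convex subset of a Hilbert space, and $M:X\tos Y$ be a closed correspondence.
\begin{itemize}
\item[(i)] The correspondence $x\mapsto\cco M(x)$ is closed.
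\item[(ii)] If $M$ is a Kakutani correspondence and $U\subseteq X$ is connected, then $\gra(M)\cap(U\times Y)$ and $M(U)$ are connected.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $(x_n,y_n)\to(x,y)$ with $y_n\in\cco M(x_n)$, and let $\varepsilon>0$. By compactness, $M(x)\neq\emptyset$ and, for large $n$, the set $M(x_n)$ lies in the closed convex set $\{z:d(z,\cco M(x))\leq\varepsilon\}$. Hence so does $y$.

(ii) The projection of $\gra(M)\cap(U\times Y)$ onto $U$ is a closed continuous surjection with connected fibres, so its domain is connected. The set $M(U)$ is a continuous image of that domain.
\end{proof}

The next lemma is a concave variant of the inverse maximum theorems in \cite{Ko97,Ya08}. We include its proof for completeness.

\begin{lemma}\label{invmax}
Let $X$ and $Y$ be as in Lemma \ref{basic}, and $M:X\tos Y$ be a Kakutani correspondence. Then there is a continuous function $\theta:X\times Y\to[0,1]$, concave in its second argument, whose argmax correspondence is $M$.
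\end{lemma}
\begin{proof}
Let $(\ell_n)_{n\geq1}$ be uniformly dense in the set of continuous affine functions from $Y$ to $[-1,1]$. The set $F_n=\{x:\max_{y\in M(x)}\ell_n(y)\geq0\}$ is closed, so it is the zero set of a continuous $\varphi_n:X\to[0,1]$. Put
\[
\theta(x,y)=1-\sum_{n\geq1}2^{-n}\varphi_n(x)\,\ell_n(y)^+ .
\]
This function is continuous, and concave in $y$. If $y\in M(x)$, every term of the sum vanishes. If $y\notin M(x)$, strict separation gives $n$ with $\ell_n<0$ on $M(x)$ and $\ell_n(y)>0$, so $\theta(x,y)<1$.
\end{proof}

\begin{lemma}\label{graphs}
Suppose the sets $C_i$ are metrizable.
\begin{itemize}
\item[(i)] A set $S$ is an equilibrium set of $C$ if, and only if, $S=\bigcap_i\gra(M_i)$ for some Kakutani correspondences $M_i:C_{-i}\tos C_i$. In that case, $S$ is the set of equilibria of a concave game.
\item[(ii)] If $D_i\subseteq C_i$ are non-empty, closed and convex, then every equilibrium set of $\prod_iD_i$ is an equilibrium set of $C$.
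\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from Theorem \ref{DFG} and Lemma \ref{invmax}. For (ii), extend each $M_i:D_{-i}\tos D_i$ to $C_{-i}$ by composing it with the nearest point projections $C_j\to D_j$. The values remain in $D_i$, so the intersection of the graphs does not change.
\end{proof}

\section{Main results}\label{results}

We say that $S\subseteq C$ \emph{leaves a spare dimension} to player $i$ if $C_i\not\subseteq\aff(\cco S_i)$, where $\aff$ is the algebraic affine hull. This holds, for instance, when $S_i$ lies in a closed hyperplane that does not contain $C_i$.

\begin{theorem}\label{main}
Let $p\geq2$ and let $S\subseteq C$ leave a spare dimension to every player. The following three conditions are equivalent:
\begin{itemize}
\item[(a)] $S$ is the set of Nash equilibria of a concave game on $C$;
\item[(b)] $S$ is the set of Nash equilibria of a quasi-concave game on $C$;
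\item[(c)] $S$ is a non-empty closed $G_\delta$ subset of $C$, and $S=\bigcap_{i=1}^p\co_i(S)$.
\end{itemize}
\end{theorem}

In the proof, the spare coordinate $t_i$ of player $i$ serves to object to a profile of the rivals that does not occur in $S$. It is used somewhat like the integer in Maskin's mechanism \cite{Ma99}, although here it is bounded and the payoffs are continuous. We fix a profile $e\in S$. A player who faces an objection either outbids it or plays $e_i$, while a player whose rivals all play $e$ halves their largest objection. Hence no objection can be the largest one in equilibrium.

\medskip
\begin{proof}
Clearly, (a) implies (b). Under (b), the set $S$ is the zero set of the continuous function $\sum_i(\max_{z_i}\theta_i(z_i,x_{-i})-\theta_i(x))$. Thus (c) follows from Theorem \ref{DFG} and \eqref{nec}. Now assume (c), put $A_i=\cco S_i$, and choose $c_i\in C_i\setminus\aff(A_i)$.

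\smallskip
\noindent\emph{Step 1: reduction to metrizable sets.} The topology of $C_i$ is its weak topology, and $C\setminus S$ is open and $\sigma$-compact. Hence $C\setminus S$ is a countable union of open boxes, each defined by finitely many continuous linear functionals on the spaces $E_i$. Moreover, $\aff(A_i)$ is the union of the compact convex sets $(n+1)A_i-nA_i$, $n\in\nn$, and each of them is strictly separated from $c_i$ by a functional. All these functionals define continuous affine maps $\Lambda_i:C_i\to\ell^2$. With $\Lambda=\prod_i\Lambda_i$ and $S'=\Lambda(S)$, we have
\[
S=\Lambda^{-1}(S'),\qquad \cco S'_i=\Lambda_i(A_i),\qquad \Lambda_i(c_i)\notin\aff(\Lambda_i(A_i)).
\]
The compact set $S'$ satisfies \eqref{H}. Indeed, let $x'\in N(S')$ and $B_i=\Lambda_i^{-1}(S'(x'_{-i}))$. By compactness, $\Lambda_i(\cco B_i)=\cco S'(x'_{-i})$, so there is $x_i\in\cco B_i$ with $\Lambda_i(x_i)=x'_i$. Then $S(x_{-i})=B_i$ for all $i$, whence $x\in N(S)=S$ and $x'\in S'$. If a concave game $(\theta'_i)$ on $\prod_i\Lambda_i(C_i)$ has equilibrium set $S'$, then the concave game $(\theta_i'\circ\Lambda)$ has equilibrium set $S$. We may therefore assume that each $C_i$ lies in a Hilbert space and has diameter at most $1$.

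\smallskip
\noindent\emph{Step 2: coordinates.} Since $c_i\notin\aff(A_i)$, the map $(a_i,t_i)\mapsto(1-t_i/2)a_i+(t_i/2)c_i$ is injective on $A_i\times[0,1]$. It is thus a homeomorphism onto a compact convex set $D_i\subseteq C_i$. We use $(a_i,t_i)$ as coordinates on $D_i$, so that $A_i$ becomes $A_i\times\{0\}$. By Lemma \ref{graphs}, it suffices to find Kakutani correspondences $M_i:D_{-i}\tos D_i$ whose graphs intersect in $S$.

Fix $e\in S$. For $w=(a_{-i},t_{-i})\in D_{-i}$, let
\[
T_i=\max_{j\neq i}t_j,\qquad r_i=\|a_{-i}-e_{-i}\|,\qquad \delta_i=d(a_{-i},S_{-i}).
\]
These are continuous functions of $w$, and $\delta_i\leq r_i\leq1$. Let $Z_i=S_{-i}\times\{0\}$, which is the zero set of $T_i+\delta_i$. The continuous function
\[
\tau_i=\min\Big\{1,~\tfrac12T_i+\min\{r_i,T_i\}+\delta_i\Big\}
\]
also vanishes exactly on $Z_i$.

\smallskip
\noindent\emph{Step 3: the correspondences.} Let $(s^n)_{n\geq1}$ be a dense sequence in $S$. In the manner of Dugundji's extension theorem \cite{Du51}, we define on $D_{-i}\setminus Z_i$
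\[
\alpha_n=2^{-n}\big(2T_i+2\delta_i-\|a_{-i}-s^n_{-i}\|\big)^+,\qquad
g_i=\frac{\sum_n\alpha_ns^n_i}{\sum_n\alpha_n},\qquad
f_i=e_i+\frac{(r_i-T_i)^+}{r_i+T_i}\,(g_i-e_i).
\]
Outside $Z_i$ we have $\delta_i<2T_i+2\delta_i$ and $r_i+T_i>0$, so the denominators are positive. Both series converge uniformly. Hence $g_i$ and $f_i$ are continuous, with values in $A_i$.

Suppose $w\notin Z_i$ tends to $(\bar a_{-i},0)\in Z_i$, and put $H=\cco S(\bar a_{-i})$. The points $s^n_{-i}$ with $\alpha_n(w)>0$ tend uniformly to $\bar a_{-i}$. Since $S$ is compact, the corresponding points $s^n_i$ approach $S(\bar a_{-i})$ uniformly. Thus $d(g_i(w),H)\to0$. If $\bar a_{-i}\neq e_{-i}$, the coefficient of $g_i-e_i$ in $f_i$ tends to $1$. If $\bar a_{-i}=e_{-i}$, then $e_i$ belongs to the convex set $H$. In both cases,
\begin{equation}\label{limit}
d(f_i(w),H)\to0\quad\mbox{and}\quad\tau_i(w)\to0.
\end{equation}
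Define
\[
M_i(w)=\begin{cases}\big(\cco S(a_{-i})\big)\times\{0\},& w\in Z_i,\\ \{(f_i(w),\tau_i(w))\},& w\notin Z_i.\end{cases}
\]
Each value is a singleton or a non-empty convex subset of $A_i$. By Lemma \ref{basic}(i) and \eqref{limit}, $M_i$ is closed. So it is a Kakutani correspondence, and its graph contains $S$.

\smallskip
\noindent\emph{Step 4: there are no other equilibria.} Let $(a,t)\in\bigcap_i\gra(M_i)$ and $T=\max_jt_j$. If $T=0$, then $(a_{-i},t_{-i})\in Z_i$ for every $i$, because $\tau_i>0$ outside $Z_i$. Hence $a\in N(S)=S$.

Suppose $T>0$, and choose $k$ with $t_k=T$. For $i\neq k$ we have $T_i=T$, so $(a_i,t_i)=(f_i,\tau_i)$. If $r_i>T$, then $T<1$ and $t_i\geq\min\{1,3T/2\}>T$, which is impossible. Thus $r_i\leq T_i$, and consequently $a_i=e_i$. As this holds for all $i\neq k$, we get $r_k=\delta_k=0$. Therefore
\[
T=t_k=\tau_k=\tfrac12T_k\leq\tfrac12T,
\]
a contradiction. This proves (a).
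\end{proof}

The spare dimensions can always be supplied by enlarging the strategy sets. Below, we identify $C_i$ with $C_i\times\{0\}$.

\begin{corollary}\label{onemore}
A set $S\subseteq C$ is the set of equilibria of a concave game with strategy sets $C_i\times[0,1]$ if, and only if, it is a non-empty closed $G_\delta$ subset of $C$ satisfying \eqref{H}.
\end{corollary}
\begin{proof}
The set $C$ is a closed $G_\delta$ subset of $\prod_i(C_i\times[0,1])$, and it leaves a spare dimension to every player. Apply Theorem \ref{main}.
\end{proof}

In infinite dimension, the ambient spaces need not be enlarged. This gives a converse of the Debreu-Fan-Glicksberg theorem with no side condition on the set.

\begin{corollary}
Let $E_1,\dots,E_p$, $p\geq2$, be infinite-dimensional Fr\'echet spaces. A set $S\subseteq\prod_iE_i$ is the set of equilibria of a quasi-concave (or concave) game on some compact convex sets $C_i\subseteq E_i$ if, and only if, it is non-empty, compact and satisfies \eqref{H}.
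\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{DFG} and \eqref{nec}. Conversely, $A_i=\cco S_i$ is compact, so $\aff(A_i)$ is $\sigma$-compact. By Baire's theorem, there is $c_i\in E_i\setminus\aff(A_i)$. Apply Theorem \ref{main} to the metrizable compact sets $C_i=\co(A_i\cup\{c_i\})$.
\end{proof}

In a \emph{generalized Nash game}, player $i$ maximizes $\theta_i(\cdot,x_{-i})$ over a set $K_i(x_{-i})\subseteq C_i$, and an equilibrium is a profile at which all players do so. Theorem 16 in \cite{CF22} reduces such a game to a classical one when $\theta_i$ and $K_i$ are continuous. With one more variable per player, continuity can be replaced by conditions on the solution sets.

\begin{corollary}
Consider a generalized Nash game on $C$ in which all sets of maximizers are closed and convex, possibly empty. If its equilibria form a non-empty closed $G_\delta$ set, then they are exactly the Nash equilibria of a concave game with strategy sets $C_i\times[0,1]$.
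\end{corollary}
\begin{proof}
Combine \eqref{nec} with Corollary \ref{onemore}.
\end{proof}

\begin{example}
Condition \eqref{H} does not require the sections of $S$ to be convex. It holds for every product $S=S_1\times\dots\times S_p$, since $x\in\co_i(S)$ forces $x_j\in S_j$ for all $j\neq i$. It fails for a circle in $\rr\times\rr$, for which $N(S)$ is the whole disc.
\end{example}

\begin{remark}
From $S\subseteq N(S)\subseteq\co_i(S)$ we get $N(N(S))=N(S)$. Let $C$ be metrizable, and let $S$ be non-empty and closed and leave a spare dimension to every player. Then $N(S)$ is closed by Lemma \ref{basic}(i), and it has the same projections $S_i$ as $S$. By Theorem \ref{main}, it is the smallest equilibrium set containing $S$.
\end{remark}

\section{Nash games without a spare dimension}\label{nospare}

In this section and the next one, each $C_i$ is metrizable and has more than one point.

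\subsection{Finite equilibrium sets}

\begin{theorem}\label{finite}
The following two conditions are equivalent:
\begin{itemize}
\item[(a)] every non-empty finite set $S\subseteq C$ satisfying \eqref{H} is an equilibrium set of $C$;
\item[(b)] either $p\geq3$, or $p=2$ and neither $C_1$ nor $C_2$ is a segment.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose (b) fails, say $p=2$ and $C_1=[0,1]$. Take distinct points $y_0,y_1,y_2,y_3$, in this order, on a segment of $C_2$, and let
\[
S=\{(\tfrac12,y_0),\,(0,y_1),\,(1,y_2),\,(\tfrac12,y_3)\}.
\]
Then $\co_1(S)=S$, so \eqref{H} holds. Let $M_1,M_2$ be Kakutani correspondences whose graphs contain $S$. By Lemma \ref{basic}(ii), $\frac12\in M_1(y)$ for some $y\in[y_1,y_2]$, and $y\in M_2(\frac12)$ by convexity. Since $(\frac12,y)\notin S$, condition (a) fails.

Now assume (b), let $S$ be as in (a), and fix $e\in S$. Choose $c_i\in C_i\setminus\{e_i\}$ close to $e_i$, and rescale the norm so that $\|c_i-e_i\|=\frac12$ and distinct points of $S_i$ are at distance greater than $2$. Put
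\[
\rho_i(x_i)=\min\{1,d(x_i,S_i)\},\qquad r_i=r_i(x_{-i})=\max_{j\neq i}\rho_j(x_j).
\]
Where $\rho_j(x_j)<1$, the point $z_j\in S_j$ nearest to $x_j$ is unique, and it is a locally constant function of $x_j$.

\smallskip
\noindent\emph{Step 1: paths.} We construct sets $I_1,\dots,I_p\subseteq(0,\frac14)$ such that no number belongs to $p-1$ of them, and for each $s\in S_i$ a continuous path $\gamma_{i,s}:[0,1]\to C_i$, such that
\begin{equation}\label{paths}
\gamma_{i,s}(0)=s,\qquad \gamma_{i,s}(r)=c_i\mbox{ for }r\geq\tfrac14,\qquad
\rho_i(\gamma_{i,s}(r))>r\mbox{ for }r\in(0,\tfrac12)\setminus I_i.
\end{equation}
If $p\geq3$, let the $I_i$ be pairwise disjoint non-degenerate closed intervals. The path follows the segment $[s,c_i]$, whose length is at least $\frac12$. It moves with speed $2$ until time $\min I_i$, covers the rest of the segment during $I_i$, and then stays at $c_i$. Since $\rho_i(c_i)=\frac12$, \eqref{paths} holds.

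If $p=2$, let $I_1=I_2=\emptyset$. As $C_i$ is not a segment, it contains a point $q$ lying on no line through two points of $S_i\cup\{c_i\}$. Let $\eta:[0,1]\to C_i$ parametrize the broken line from $s$ through $q$ to $c_i$ at constant speed. It meets $S_i$ only at time $0$. The function $m(u)=\min_{v\in[u,1]}\rho_i(\eta(v))$ is continuous, non-decreasing, and positive for $u>0$. Hence $\psi(u)=u\,m(u)/2$ is a homeomorphism of $[0,1]$ onto $[0,\frac14]$. Take $\gamma_{i,s}=\eta\circ\psi^{-1}$ on $[0,\frac14]$, and $\gamma_{i,s}=c_i$ afterwards. Then \eqref{paths} follows from $\rho_i(\eta(u))\geq m(u)>\psi(u)$ for $u>0$.

\smallskip
\noindent\emph{Step 2: the correspondences.} For each $z_{-i}\in S_{-i}$, choose $s(z_{-i})\in S(z_{-i})$. Define $f_i:C_{-i}\to C_i$ by
\[
f_i(x_{-i})=\begin{cases}
e_i+r_i\,(c_i-e_i),& r_i<1\mbox{ and }z_{-i}=e_{-i},\\
\gamma_{i,s(z_{-i})}(r_i),& r_i<1\mbox{ and }z_{-i}\in S_{-i}\setminus\{e_{-i}\},\\
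c_i,&\mbox{otherwise.}
\end{cases}
\]
The first two expressions tend to $c_i$ as $r_i\to1$, so $f_i$ is continuous. Also, $f_i(x_{-i})\in S(x_{-i})$ for $x_{-i}\in S_{-i}$. Let $M_i(x_{-i})=\co S(x_{-i})$ for $x_{-i}\in S_{-i}$, and $M_i(x_{-i})=\{f_i(x_{-i})\}$ elsewhere. Its graph is $\co_i(S)\cup\gra(f_i)$, so $M_i$ is a Kakutani correspondence whose graph contains $S$.

\smallskip
\noindent\emph{Step 3: there are no other equilibria.} Let $x\in\bigcap_i\gra(M_i)$ and $R=\max_j\rho_j(x_j)$. If $R=0$, then $x_{-i}\in S_{-i}$ for every $i$, since otherwise $x_i=c_i\notin S_i$. Thus $x\in N(S)=S$.

Suppose $R>0$, and choose $k$ with $\rho_k(x_k)=R$. For $i\neq k$ we have $r_i=R$, so $x_i=f_i(x_{-i})$. We claim that $0<r_k<1$ and $z_{-k}=e_{-k}$. If $R\geq\frac12$, every $x_i$ with $i\neq k$ lies on the half-open segment $(e_i,c_i]$, and the claim follows. If $R<\frac12$, choose $i\neq k$ with $R\notin I_i$. The last two cases in the definition of $f_i$ would give $\rho_i(x_i)>R$, so the first case applies. Hence $z_{-i}=e_{-i}$ and $x_i\in(e_i,c_i]$. It follows that $z=e$ and $0<\rho_i(x_i)\leq r_k\leq R$, which proves the claim.

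By the claim, $x_k=e_k+r_k(c_k-e_k)$. Therefore $R=\rho_k(x_k)=r_k/2\leq R/2$, a contradiction. Lemma \ref{graphs}(i) now gives (a).
\end{proof}

Thus, apart from \eqref{H}, the crossing obstructions studied by Zhou \cite{Zh05} have no counterpart for finite sets with three or more players, even when every player chooses a single number.

\subsection{Games on the square}

Let $p=2$ and $C_1=C_2=[0,1]$, and write the profiles as $(x,y)$. Let $S\subseteq[0,1]^2$ be non-empty and closed. A \emph{gap} of $S_1$ is a bounded component $(a,b)$ of $\rr\setminus S_1$. We call it \emph{passable} if there is an interval $J=(u,v)$, with $0\leq u<v\leq1$, such that
\begin{itemize}
\item[(P1)] $S$ meets both $\{a\}\times\overline J$ and $\{b\}\times\overline J$, and
\item[(P2)] $S$ misses at least one of the sets $[0,a]\times J$ and $[b,1]\times J$.
\end{itemize}
Passable gaps of $S_2$ are defined by exchanging the coordinates.

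\begin{theorem}\label{square}
A non-empty closed set $S\subseteq[0,1]^2$ is an equilibrium set of the square if, and only if, it satisfies \eqref{H} and all the gaps of $S_1$ and of $S_2$ are passable.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $S=\gra(M_1)\cap\gra(M_2)$ as in Lemma \ref{graphs}. Condition \eqref{H} holds by \eqref{nec}. By symmetry, it suffices to consider a gap $(a,b)$ of $S_1$. The complement of $\gra(M_1)$ in the square is the disjoint union of the relatively open sets
\[
W^-=\{(x,y):x<\min M_1(y)\}\quad\mbox{and}\quad W^+=\{(x,y):x>\max M_1(y)\}.
\]
The part $\Gamma$ of $\gra(M_2)$ lying over $(a,b)$ is connected and misses $S$. Its closure contains a point $(a,y)\in\gra(M_2)$. If $(a,y)\notin S$, let $(a,y')$ be a point of $S$ nearest to it on the line $x=a$, and add to $\Gamma$ the segment between the two points, without $(a,y')$. Do the same at $b$. We obtain a connected set $\Gamma'\subseteq\gra(M_2)\setminus S$, whose closure contains points of $S$ on both lines $x=a$ and $x=b$.

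As $\Gamma'$ misses $\gra(M_1)$, it lies in $W^+$ or in $W^-$. The two cases are symmetric, so assume the first. Let $F$ be the closed set of those $y$ for which $S$ meets $[b,1]\times\{y\}$. If $(x,y)\in\Gamma'$, then $\max M_1(y)<b$, and so $y\notin F$. The second projection of $\Gamma'$ therefore lies in one component of $[0,1]\setminus F$. The interior $J$ of this component in $\rr$ satisfies (P1) and (P2).

\smallskip
\noindent\emph{Sufficiency.} We join the points of $S$ by segments across the gaps, and then bend some of the segments.

\smallskip
\noindent\emph{Step 1: segments.} For each gap $U=(a,b)$ of $S_1$, fix an interval $J_U$ satisfying (P1) and (P2). Choose $(a,y_a),(b,y_b)\in S$ with $y_a,y_b\in\overline{J_U}$ and $|y_a-y_b|$ minimal, and let $\sigma_U$ be the open segment joining these points. Call $U$ and $\sigma_U$ \emph{flat} if $y_a=y_b$, and \emph{slanted} otherwise. In the flat case, (P2) shows that $y_a$ is an endpoint of $J_U$. In the slanted case, we shrink $J_U$ to the open interval between $y_a$ and $y_b$. This preserves (P1) and (P2), and minimality gives
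\begin{equation}\label{corners}
S\cap(\overline U\times\overline{J_U})=\{(a,y_a),(b,y_b)\}.
\end{equation}
In both cases, (P2) implies
\begin{equation}\label{walls}
(U\times J_U)\cap\co_1(S)=\emptyset.
\end{equation}
For each gap $V$ of $S_2$, we define symmetrically an interval $J'_V$ of abscissas and an open segment $\sigma'_V$, which is flat when it is vertical.

\smallskip
\noindent\emph{Step 2: slanted segments $\sigma_U$ and $\sigma'_V$ that meet are equal.} If they meet, then $V$ meets $J_U$, whose endpoints belong to $S_2$. Hence $V\subseteq J_U$, and likewise $U\subseteq J'_V$. So the ends of $\sigma'_V$ lie on opposite sides of the strip $U\times[0,1]$, at heights in $\overline{J_U}$. By (P2), one of these heights is an endpoint of $J_U$. The end of $\sigma_U$ at that height belongs to $S\cap(\overline{J'_V}\times\overline V)$, so it is also an end of $\sigma'_V$, by \eqref{corners} for $V$. Two segments with a common end and another common point are nested. Since their ends belong to $S$ and their other points do not, they are equal.

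\smallskip
\noindent\emph{Step 3: the correspondences.} We define a continuous function $f:[0,1]\setminus S_1\to[0,1]$ on each component of its domain.
\begin{itemize}
\item On a slanted gap $U$, the graph of $f$ is $\sigma_U$, unless $\sigma_U=\sigma'_V$ for some $V$. In that case $J_U=V$, and we take a parabolic arc in $(U\times V)\setminus\sigma_U$ with the same ends as $\sigma_U$.
\item On a flat gap $U$, we put $f(x)=y_a\pm\varepsilon_U\,d(x,S_1)$. The sign and $\varepsilon_U\in(0,1)$ are chosen so that $f(U)\subseteq J_U$ and this part of the graph misses every slanted $\sigma'_V$.
\item On $[0,\min S_1)$, the function $f$ is a constant $y$ with $(\min S_1,y)\in S$, and similarly on $(\max S_1,1]$.
\end{itemize}
To justify the second item, consider a slanted $\sigma'_V$ that meets $U\times J_U$. Its ends lie on opposite sides of the strip, so (P2) shows that the endpoints of $V$ are not both in $J_U$. At most two gaps $V$ that meet $J_U$ have this property. For each of them, $\overline{\sigma'_V}$ has non-zero slope, and it misses $U\times\{y_a\}$ because $y_a\in S_2$ and $U\cap S_1=\emptyset$. It can thus meet $\overline{\sigma_U}$ only at an end of $\sigma_U$, and any sufficiently small $\varepsilon_U$ works.

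Define $g:[0,1]\setminus S_2\to[0,1]$ symmetrically, except that its graph on a slanted gap $V$ is always $\sigma'_V$. Let
\[
\gra(M_2)=\co_2(S)\cup\{(x,f(x)):x\notin S_1\},\qquad \gra(M_1)=\co_1(S)\cup\{(g(y),y):y\notin S_2\}.
\]
These correspondences have non-empty convex values. To see that $M_2$ is closed, by Lemma \ref{basic}(i) it suffices to consider a limit $(x_n,f(x_n))\to(x,y)$ with $x\in S_1$. If infinitely many $x_n$ lie in one component of $[0,1]\setminus S_1$, then $(x,y)\in S$. Otherwise, we may assume that they lie in distinct gaps $(a_n,b_n)$, whose lengths then tend to $0$. Since $f(x_n)$ is within $b_n-a_n$ of the interval with ends $y_{a_n}$ and $y_{b_n}$, compactness of $S$ gives $(x,y)\in\co_2(S)$. The same argument applies to $M_1$.

\smallskip
\noindent\emph{Step 4: the intersection is $S$.} We have $\co_1(S)\cap\co_2(S)=S$. The graph of $f$ misses $\co_1(S)$, by \eqref{walls} and because $\co_1(S)$ lies over $[\min S_1,\max S_1]$. Likewise, the graph of $g$ misses $\co_2(S)$. It remains to exclude a point with $y=f(x)$ and $x=g(y)$. Such a point has $x\notin S_1$ and $y\notin S_2$. On the two outer intervals $f$ takes values in $S_2$, and similarly for $g$. So $x$ and $y$ lie in gaps $U$ and $V$.

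If the graph of $f$ on $U$ is a parabolic arc, then $V=J_U$ and $\sigma'_V=\sigma_U$, which the arc avoids. Assume it is not. If both gaps are slanted, Step 2 gives $\sigma_U=\sigma'_V$, contrary to this assumption. If exactly one gap is flat, we contradict the choice of $\varepsilon_U$ or $\varepsilon_V$. If both are flat, then $d(y,S_2)<d(x,S_1)<d(y,S_2)$. Hence no such point exists, and Lemma \ref{graphs}(i) applies.
\end{proof}

\begin{example}
The product $S=\{0,1\}\times[0,1]$ satisfies \eqref{H}, but the gap $(0,1)$ is not passable. So $S$ is not an equilibrium set of the square. By Corollary \ref{onemore}, it becomes one when each player is given a second variable.
\end{example}

\section{Complexity of the inverse Nash problem}\label{complexity}

We now show that Theorem \ref{square} has no analogue on other strategy sets. Let $\mathcal K(C)$ be the space of non-empty closed subsets of $C$ with the Hausdorff metric, and let $\mathcal E(C)\subseteq\mathcal K(C)$ be the family of equilibrium sets.

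We use the following facts from \cite[Sections 12, 14 and 27]{Ke95}. A subset of a Polish space is \emph{analytic} if it is the image of a Borel subset of a Polish space under a Borel map. By Souslin's theorem, an analytic set with analytic complement is Borel. We call an analytic set \emph{complete} if every analytic subset of a Polish space is its preimage under some Borel map; such a set is not Borel. A \emph{tree} is a set of finite sequences of natural numbers that contains the initial segments of its elements. The trees form a compact subspace of $2^{\nn^{<\nn}}$, and those with an infinite branch form a complete analytic set. Finally, a map $\Phi$ from a Polish space to $\mathcal K(C)$ is Borel whenever $\{(z,x):x\in\Phi(z)\}$ is closed. Indeed, the sets $\{F:F\subseteq G\}$, with $G$ open, generate the Borel sets of $\mathcal K(C)$ and have open preimages.

\begin{theorem}\label{dichotomy}
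Let $p\geq2$, and let each $C_i$ be metrizable with more than one point. If $p=2$ and both strategy sets are segments, then $\mathcal E(C)$ is a Borel set. In every other case, $\mathcal E(C)$ is complete analytic, and hence it is not Borel.
\end{theorem}
\begin{proof}
The quasi-concave games on $C$ form a Polish space $\mathcal G$ under uniform convergence. The pairs formed by a game and one of its equilibria are a closed subset of $\mathcal G\times C$. Thus $NG:\mathcal G\to\mathcal K(C)$ is Borel, and its image $\mathcal E(C)$ is analytic.

\smallskip
\noindent\emph{Two segments.} We may take $C=[0,1]^2$. The relation $z\in N(S)$ is closed in $(S,z)$, since it says that $z$ lies on a horizontal and on a vertical segment, possibly degenerate, with ends in $S$. The relation ``$(a,b)$ is a gap of $S_1$'' is Borel in $(S,a,b)$. For a gap, (P2) says that $S$ misses $[0,b)\times(u,v)$ or $(a,1]\times(u,v)$. This condition and (P1) are closed in $(S,a,b,u,v)$. Adding the constraint $v-u\geq1/n$ and projecting, we see that passability of a gap is given by a $\sigma$-compact condition on $(S,a,b)$. The same holds for $S_2$. By Theorem \ref{square}, the complement of $\mathcal E(C)$ is a union of three projections of Borel sets, so it is analytic. Souslin's theorem shows that $\mathcal E(C)$ is Borel.

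\smallskip
\noindent\emph{The other cases.} If $p\geq3$, choose a segment $D_j\subseteq C_j$ for each $j\geq2$. If $p=2$, we may assume that $C_2$ is not a segment, and we choose a parallelogram $D_2\subseteq C_2$. Identify $D_j$ affinely with a cube $[0,1]^{k_j}$, so that $\prod_{j\geq2}D_j=[0,1]^k$ with $k\geq2$. We write $x$ for the strategy of player $1$ and $y$ for a point of $[0,1]^k$. Let $\ell:C_1\to[0,1]$ be a continuous affine surjection, and let
\[
B=\Big\{y\in[0,1]^k:~\max_m y_m\geq2\min_m y_m\Big\}.
\]
This closed set contains $0$, and it contains no other point $u\mathbf 1=(u,\dots,u)$ of the diagonal.

We code trees by nested intervals in the classical way. Choose non-empty open intervals $O_s\subseteq(0,1)$, $s\in\nn^{<\nn}$, such that the intervals attached to the immediate successors of $s$ are pairwise disjoint and have closures inside $O_s$. For a tree $\mathcal T$ and $n\geq1$, let $G_n$ be the union of the intervals $O_s$ with $s\in\mathcal T$ of length $n$. Put
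\[
h_{\mathcal T}(x)=\max\big(\{0\}\cup\{2^{-n}:n\geq1,~\ell(x)\notin G_n\}\big),\qquad
S_{\mathcal T}=\big\{(x,y)\in C_1\times B:~y\in[0,h_{\mathcal T}(x)]^k\big\}.
\]
The condition $\ell(x)\in G_n$ is open in $(\mathcal T,x)$, so $h_{\mathcal T}(x)$ is upper semicontinuous in $(\mathcal T,x)$. Also, $S_{\mathcal T}$ contains $C_1\times\{0\}$. Hence $\mathcal T\mapsto S_{\mathcal T}$ is a Borel map into $\mathcal K(C)$. It remains to prove that $S_{\mathcal T}\in\mathcal E(C)$ if, and only if, $\mathcal T$ has an infinite branch.

Suppose there is an infinite branch. The intervals along it have a common point, so $h_{\mathcal T}(x^*)=0$ for some $x^*\in C_1$. On $C_1\times[0,1]^k$, let $M_1(y)=C_1$ for $y\in B$, and $M_1(y)=\{x^*\}$ otherwise. For $j\geq2$, let $M_j$ take the value $[0,h_{\mathcal T}(x)]^{k_j}$. These are Kakutani correspondences. A common point $(x,y)$ of their graphs with $y\notin B$ would have $x=x^*$, and thus $y=0\in B$. So the graphs intersect exactly in $S_{\mathcal T}$, and $S_{\mathcal T}\in\mathcal E(C)$ by Lemma \ref{graphs}.

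Conversely, let $S_{\mathcal T}=\bigcap_i\gra(M_i)$ for Kakutani correspondences $M_i:C_{-i}\tos C_i$. Let $0<u\leq2^{-n-1}$, and let $x$ satisfy $\ell(x)\notin G_n$. Replace any one coordinate of $u\mathbf 1$ by $0$ or by $2u$. Since $k\geq2$, both resulting points belong to $B\cap[0,h_{\mathcal T}(x)]^k$, and their midpoint is $u\mathbf 1$. Hence $(x,u\mathbf 1)\in\co_j(S_{\mathcal T})\subseteq\gra(M_j)$ for every $j\geq2$. As $(x,u\mathbf 1)\notin S_{\mathcal T}$, we conclude that $x\notin M_1(u\mathbf 1)$. This shows that
\[
L_n=\ell\big(M_1(\{u\mathbf 1:~0<u\leq2^{-n-1}\})\big)\subseteq G_n .
\]
By Lemma \ref{basic}(ii), the non-empty set $L_n$ is connected. So it lies in a single interval $O_{s_n}$, with $s_n\in\mathcal T$ of length $n$. Since $L_{n+1}\subseteq L_n$, the sequence $s_{n+1}$ extends $s_n$. Thus $\mathcal T$ has an infinite branch.
\end{proof}

\begin{remark}
Every set $S_{\mathcal T}$ satisfies \eqref{H}, because a point $(x,y)$ of $\co_1(S_{\mathcal T})$ has $y\in B$, and a point of $\co_2(S_{\mathcal T})$ has $y\in[0,h_{\mathcal T}(x)]^k$. Moreover, players $2,\dots,p$ use at most two dimensions each, however large their strategy sets are. Therefore, in Theorem \ref{main}, the spare dimension cannot be dropped for even one player.
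\end{remark}

Several inverse theorems in \cite{CF22} give the payoffs by an explicit formula in terms of the prescribed set. No Borel formula can do this for quasi-concave games.

\begin{corollary}
Under the assumptions of Theorem \ref{dichotomy}, and except in the case of two segments, there is no Borel map $\Theta:\mathcal K(C)\to\mathcal G$ such that $NG(\Theta(S))=S$ for all $S\in\mathcal E(C)$.
\end{corollary}
\begin{proof}
Otherwise, $\mathcal E(C)=\{S:NG(\Theta(S))=S\}$ would be a Borel set.
\end{proof}

The sets $S_{\mathcal T}$ may have infinitely many pieces. Our last result shows that the problem is hard even for polyhedra.

\begin{proposition}\label{undecidable}
Let $p=2$, $C_1=[0,1]^5$ and $C_2=[-1,1]^2$. No algorithm decides whether a given finite union of simplices with rational vertices is an equilibrium set of $C$.
\end{proposition}
\begin{proof}
By the Novikov-Boone theorem \cite[Chapter 12]{Ro95}, some finitely presented group has an unsolvable word problem. Fix a finite two-dimensional simplicial complex $L$ with this fundamental group, embedded in $(0,1)^5$ with rational vertices. Let $F$ be the union of the closed cubes of a rational grid on $C_1$ that miss $L$. For a fine enough grid, $\Omega=C_1\setminus F$ is an open neighborhood of $L$ in $\rr^5$ that retracts onto $L$. A loop in $L$ is then null-homotopic in $\Omega$ if, and only if, it is null-homotopic in $L$.

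Let $D=[-\frac12,\frac12]^2$. Given a word, compute an edge loop in $L$ that represents it, and move the vertices of the loop slightly to rational points in general position. This yields a rational piecewise linear embedding $\gamma:\partial D\to\Omega$, which is null-homotopic exactly when the word is trivial. We show that this happens if, and only if,
\[
S=(F\times\partial C_2)\cup\{(\gamma(y),y):~y\in\partial D\}
\]
is an equilibrium set.

Suppose $S=\gra(M_1)\cap\gra(M_2)$ for Kakutani correspondences. By convexity, $M_2(x)=C_2$ for $x\in F$. Hence $M_1(y)\subseteq\Omega$ for $y\in D$. It follows that
\[
\{(x,y)\in\Omega\times D:~y\notin\partial D\mbox{ or }[x,\gamma(y)]\subseteq\Omega\}
\]
is an open neighborhood in $C_1\times D$ of the graph of $M_1|_D$. By Cellina's approximation theorem \cite{Ce69}, every such neighborhood contains the graph of a continuous map $g:D\to C_1$. Then $g(D)\subseteq\Omega$, and $\gamma$ is linearly homotopic in $\Omega$ to $g|_{\partial D}$. So $\gamma$ is null-homotopic.

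Conversely, a null-homotopic $\gamma$ extends continuously to $D$, and then to $C_2$, with values in $\Omega$. Since $5>2\cdot2$, general position \cite[Chapter 5]{RS72} gives an embedding $g:C_2\to\Omega$ that extends $\gamma$. Let $\varphi:C_2\to D$ be the nearest point projection followed by the map $y\mapsto y+(d(y,\partial D),0)$. Its fixed point set is $\partial D$. By Tietze's theorem, there is a continuous $f:C_1\to D$ with $f\circ g=\varphi$. Let $M_2(x)=C_2$ on $F$ and $M_2(x)=\{f(x)\}$ elsewhere. Let $M_1(y)=C_1$ on $\partial C_2$ and $M_1(y)=\{g(y)\}$ elsewhere. Since $f$ avoids $\partial C_2$ and $g$ avoids $F$, the graphs of these Kakutani correspondences intersect in
\[
(F\times\partial C_2)\cup\{(g(y),y):\varphi(y)=y\}=S,
\]
and Lemma \ref{graphs}(i) completes the proof.
\end{proof}

\section{Conclusions}\label{conclusions}

We have studied the inverse Nash problem of Cotrina and Fierro \cite{CF22} under the hypotheses of the Debreu-Fan-Glicksberg theorem. When each player has a spare dimension, the equilibrium sets are exactly the non-empty closed $G_\delta$ sets satisfying \eqref{H}. Without spare dimensions, on metrizable strategy sets with more than one point, there is an explicit criterion for the square and no Borel criterion in any other case. For non-empty finite sets, \eqref{H} remains sufficient unless there are two players and one strategy set is a segment. When exactly one of the two sets is a segment, we have shown that \eqref{H} is insufficient for finite sets, but we have not characterized the finite equilibrium sets in that case.

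\end{document}
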